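# MMD GAN without Injectivity: Sharp Rates for the Weak\* Topology of Learned Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD GAN trains a generator against the largest squared maximum mean discrepancy (MMD) that a Gaussian kernel attains on the features of a learned encoder. Its main guarantee says that this loss $\mathcal L$ tends to zero exactly under weak convergence. That guarantee assumes injective encoders and gives no rate. In this paper, we remove the assumption and determine the rate. For every fully connected, weight-clipped ReLU encoder, $\mathcal L$ characterizes weak convergence on all of $\mathbb R^d$. Under a moment bound it satisfies $C^{-1}W_1^{d+3}\le\mathcal L\le CW_1^2$, where $W_1$ is the Wasserstein distance. Both bounds are attained up to constants at every fixed depth and width. More generally, we find the optimal exponent for $W_p$ in terms of the number of moments and the smoothness of the activation. As a consequence, the worst-case $W_1$ error of a well-specified ReLU MMD GAN with $n$ samples has exact order $n^{-1/(d+3)}$.

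## 1 Introduction

An implicit generative model is trained by minimizing a discrepancy between the data distribution and the distribution of its samples. This is justified only if a small discrepancy forces the two distributions to be close. Generative moment matching networks (GMMN) [1, 2] use the MMD [3] of a fixed Gaussian kernel. MMD GAN, due to Li, Chang, Cheng, Yang and Póczos [4], composes the kernel with an encoder and maximizes over the encoder's weights.

The weak\* topology theorem of [4] states that the resulting loss tends to zero if and only if the distributions converge weakly. It leaves two questions open. First, it assumes injective encoders, although [4] observes that training works without them and asks why. No continuous encoder on $\mathbb R^d$ with fewer than $d$ outputs is injective. Arbel et al. [5] corrected the proof of one implication and showed that injectivity is not needed to distinguish two fixed distributions. Second, the theorem is qualitative. The GMMN loss has the same property, yet it dominates no power of the Wasserstein distance [6]. The theorem therefore does not show what is gained by learning the kernel.

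We answer both questions for fully connected encoders of any fixed architecture.

- In Section 2, we prove the weak\* topology theorem without injectivity, compactness or moments. We then strengthen it to a polynomial comparison with every Wasserstein distance $W_p$ under a moment bound. This holds even if the encoder has one neuron per layer.
- Also in Section 2, we show that the exponent is optimal for **every** architecture. It depends on the encoder only through the first discontinuous derivative of the activation. With a smooth activation, no polynomial comparison holds.
- In Section 3, we determine the worst-case statistical rate of MMD GAN with ReLU encoders, with no logarithmic gap.

Section 4 compares these results with known bounds for other discrepancies.

## 2 MMD, Learned Kernels and Weak Convergence

Let $k(y,y')=\exp(-\|y-y'\|^2)$ on $\mathbb R^h$, with reproducing kernel Hilbert space $\mathcal H$. For distributions $P,Q$ on $\mathbb R^d$ and a map $f:\mathbb R^d\to\mathbb R^h$, the squared MMD is
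$$M_f(P,Q)=\big\|\mathbb E_P\,k(f(x),\cdot)-\mathbb E_Q\,k(f(x),\cdot)\big\|_{\mathcal H}^2 .$$

**Theorem 1** [5, Propositions 1 and 2]. *Let the maps $f_\phi$ have a common Lipschitz constant. If $P_n\xrightarrow{D}P$, then $\sup_\phi M_{f_\phi}(P,P_n)\to0$. If any two distinct distributions have distinct images under some $f_\phi$, then $\sup_\phi M_{f_\phi}(P,Q)>0$ whenever $P\ne Q$.*

Here $\xrightarrow{D}$ denotes convergence in distribution. On a compact domain, the two conclusions together characterize weak convergence. On $\mathbb R^d$ they do not prevent mass from escaping to infinity. In neither case do they give a rate.

### 2.1 MMD with Clipped Encoders

Fix a depth $L\ge1$, arbitrary positive hidden widths, an output dimension $h\ge1$ and a clipping level $c>0$. The encoders are
$$f_\phi=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1 .$$
The activation $\sigma$ acts coordinatewise, and $\phi$ lists the weights and biases of the affine maps $A_j$. Each entry of $\phi$ ranges over $[-c,c]$. The MMD GAN loss is
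$$\mathcal L(P,Q)=\max_\phi M_{f_\phi}(P,Q).$$

Call a function on a closed half-line *rapidly decreasing* if it is smooth up to the endpoint, and it and all its derivatives decay faster than every power.

**Assumption 2.** *The activation $\sigma$ is continuous and $\sigma(0)=0$. On each of $(-\infty,0]$ and $[0,\infty)$ it is an affine function plus a rapidly decreasing function. On $[0,\infty)$ we have $\sigma'>0$. On $(-\infty,0]$, either $\sigma'>0$ or $\sigma\equiv0$. Derivatives at $0$ are one-sided.*

The *order* $s$ of $\sigma$ is the least $j\ge1$ with $\sigma^{(j)}(0+)\ne\sigma^{(j)}(0-)$, and $s=\infty$ if there is none. ReLU, leaky ReLU and SELU have order 1. The standard ELU has order 2. The identity and $\tanh$ have order $\infty$.

Assumption 2 is in force throughout. Constants $C$ may depend on $d$, the architecture, $c$, $\sigma$ and the fixed parameters of a statement.

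### 2.2 Properties of MMD with Clipped Encoders

We begin with the qualitative statement, which is the easy part.

**Theorem 3** (weak\* topology without injectivity). *For arbitrary distributions $P,P_1,P_2,\dots$ on $\mathbb R^d$,*
$$\mathcal L(P,P_n)\to0\iff P_n\xrightarrow{D}P .$$

The next two theorems are our main result. Let $\mathcal P_q(B)$ be the set of distributions on $\mathbb R^d$ with $\mathbb E\|x\|^q\le B$.

**Theorem 4** (quantitative weak\* topology). *Let $s<\infty$, $1\le p<q<\infty$ and $B>0$. Put*
$$\kappa=\max\Big\{d+2s+1,\ \frac{2pq}{q-p}\Big\}.$$
*If the two numbers in the maximum differ, then*
$$C^{-1}W_p(P,Q)^{\kappa}\le\mathcal L(P,Q)\le C\,W_1(P,Q)^2\qquad\text{for all }P,Q\in\mathcal P_q(B).\tag{1}$$
*If they coincide, (1) holds with any exponent larger than $\kappa$.*

For example, with ReLU encoders and $d\ge2$, a bound on second moments gives $W_1\le C\mathcal L^{1/(d+3)}$. No density or bounded support is needed.

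The proof of the lower bound uses only one neuron per layer, so one might expect a larger encoder to give a better exponent. It does not.

**Theorem 5** (optimality for every architecture). *Let $P$ dominate a positive multiple of Lebesgue measure on some cube. For each integer $m\ge2$ there is a distribution $Q_m$, equal to $P$ outside that cube, with*
$$C^{-1}m^{-1}\le W_p(P,Q_m)\le Cm^{-1}\qquad\text{for all }p\ge1,$$
*and with the following bound on the loss.*

1. *If $s<\infty$, then $\mathcal L(P,Q_m)\le Cm^{-(d+2s+1)}\log m$. If $s=\infty$, this can be achieved with any prescribed positive integer in place of $s$.*
2. *If $\sigma$ is ReLU or leaky ReLU, then $\mathcal L(P,Q_m)\le Cm^{-(d+3)}$.*

*Moreover, in (1) the exponent $\kappa$ cannot be decreased and the exponent $2$ cannot be increased. If $s=\infty$, the lower bound in (1) fails for every finite exponent.*

Thus learning the kernel provides polynomial control that GMMN lacks, and the gain comes from the non-smooth point of the activation.

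All proofs are in Appendix A. They also apply, with different constants, to the finite sums of Gaussian kernels used in [4].

## 3 MMD GAN with Finite Samples

Let $\hat P_n$ be the empirical distribution of $n$ independent samples from $P$. Let $\mathcal G$ be the family of distributions that the generator can produce. We consider the exact solution of the training problem, that is, a measurable choice
$$\hat Q\in\arg\min_{Q\in\mathcal G}\mathcal L(\hat P_n,Q).$$

**Theorem 6.** *Let $\sigma$ be ReLU or leaky ReLU. If $P$ and all members of $\mathcal G$ are supported in the unit ball, then any such $\hat Q$ satisfies*
$$\mathbb E\,W_1(P,\hat Q)\le C\Big(\frac1n+\inf_{Q\in\mathcal G}\mathcal L(P,Q)\Big)^{1/(d+3)},$$
*with $C$ independent of $P$ and $\mathcal G$. Conversely, for every large $n$ there are $P,Q$ on the unit ball such that, for $\mathcal G=\{P,Q\}$,*
$$\mathbb E\,W_1(P,\hat Q)\ge C^{-1}n^{-1/(d+3)}.$$

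The upper bound does not involve the complexity of the generator. It is attained even when the generator has only two choices, one of which is correct.

## 4 Related Works

**Connection with Neural Net Distances:** The closest results concern critics with no kernel on top. Zhang et al. [7] proved weak convergence and rates on compact sets, using approximation bounds of Bach [8]. Yang and Zhou [9] obtained approximation rates for shallow ReLU$^s$ networks governed by the index $(d+2s+1)/2$, optimal for those networks up to logarithms. Park et al. [10, Theorem 2] showed that, on the unit ball, $W_1$ is bounded by a constant times the single-neuron ReLU distance to the power $2/(d+3)$.

The number $d+2s+1$ is therefore known from shallow networks. Those bounds do not apply directly to $\mathcal L$, whose test functions are bounded analytic functions of the features. Lemma 7 overcomes this, uniformly over all large spatial scales. For deep norm-constrained networks, the approximation lower bound of Jiao et al. [11] has $d$ where the upper bound of [9] has $d+3$. Their bound is uniform in the width. Theorem 5 gives the exact exponent for each fixed architecture.

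**Difference from Fixed Kernels and Sliced Distances:** Simon-Gabriel et al. [12] characterize when a single kernel vanishing at infinity metrizes weak convergence. Vayer and Gribonval [6] study Hölder control of Wasserstein distances by a fixed MMD. The case $s=\infty$ of Theorem 5 is a learned-kernel counterpart of their negative result. For the max-sliced Wasserstein distance on a ball, the exponent $2/(d+2)$ is due to Bobkov and Götze [13] and its optimality to Niles-Weed and Shkrob [14]. Zighem [15] treats $W_p$. Gerber et al. [16] give a related comparison for half-space critics.

**Sources of the Techniques:** The passage from ridge functions to Sobolev norms is the Radon transform method of [17, 18]. Matching over scales and annuli follows [19, 20]. The fact that taking positive parts preserves derivatives of bounded variation is classical [21]. Lemma 9 adapts tools of discrepancy theory: the half-space benchmark is Matoušek's [22], and the Gaussian measure argument follows Gluskin and Giannopoulos (see [23]).

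## 5 Discussion

We have shown that the MMD GAN loss needs no injective encoder, and we have found the optimal exponent with which it controls Wasserstein distances. In particular, the guarantee holds without the autoencoder penalty of [4].

Our constants depend on the architecture, so encoders that grow with the sample size may do better. Theorems 3 and 4 use a first-layer neuron with unrestricted direction, which a convolutional architecture need not contain. We also assume exact maximization over the encoder. Two endpoint questions remain open: whether the logarithm in Theorem 5 is needed for activations that are not piecewise linear, and whether (1) holds at $\kappa$ itself when the two numbers defining $\kappa$ coincide.

## A Technical Proof

### A.1 Preliminaries

For a finite signed measure $\mu$ on $\mathbb R^d$, define the seminorm
$$D(\mu)=\max_\phi\Big\|\int k(f_\phi(x),\cdot)\,d\mu\Big\|_{\mathcal H}=\sup_{\phi,\ \|g\|_{\mathcal H}\le1}\Big|\int g\circ f_\phi\,d\mu\Big| .$$
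Then $\mathcal L(P,Q)=D(P-Q)^2$. By the reproducing property, $g$ and each of its derivatives are bounded uniformly over $\|g\|_{\mathcal H}\le1$. The encoders are uniformly Lipschitz in $x$. For $x$ in a bounded set, $k(f_\phi(x),\cdot)\in\mathcal H$ is uniformly Lipschitz in $\phi$.

**One-neuron encoders.** Put $\chi_0(t)=ct$, $\chi_j=c\,\sigma\circ\chi_{j-1}$ and $\chi=\chi_L$. Keeping one neuron in each layer shows that
$$x\mapsto\chi(w\cdot x+b)\,e_1,\qquad\|w\|\le1,\quad|b|\le1,$$
is an encoder.

The function $\chi$ satisfies Assumption 2. Indeed, each $\chi_j$ maps each closed half-line into itself, and the conditions on first derivatives follow from the chain rule. If $\chi_{j-1}$ has nonzero asymptotic slope on a half-line, composing a rapidly decreasing function with it preserves rapid decrease. If it has a finite limit $z$, then $\sigma\circ\chi_{j-1}-\sigma(z)$ is rapidly decreasing. We call the case $\chi\equiv0$ on $(-\infty,0]$ the *flat case*.

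If $s<\infty$, then $\chi$ also has order $s$. For $s=1$, the slopes $\chi'(0\pm)=c^{L+1}\sigma'(0\pm)^L$ differ. For $s\ge2$, derivatives of order below $s$ match at $0$. Writing brackets for jumps at $0$, the chain rule gives
$$[\chi_j^{(s)}]=c\,[\sigma^{(s)}]\,\chi_{j-1}'(0)^s+c\,\sigma'(0)\,[\chi_{j-1}^{(s)}].$$
By induction, $\Delta:=[\chi^{(s)}]$ is nonzero, with the sign of $[\sigma^{(s)}]$.

Call a Schwartz function $g$ on $\mathbb R$ *band-limited* if $\hat g$ has compact support. For such $g$,
$$\Big|\int g(\chi(w\cdot x+b))\,d\mu\Big|\le C_gD(\mu),\qquad\|w\|\le1,\quad|b|\le1.\tag{2}$$
To see this, let $\nu$ be the image of $\mu$ under $x\mapsto\chi(w\cdot x+b)$. Then $(4\pi)^{-1/2}\int|\hat\nu(\tau)|^2e^{-\tau^2/4}d\tau\le D(\mu)^2$. Now apply Cauchy–Schwarz to $\int g\,d\nu=(2\pi)^{-1}\int\hat g\,\overline{\hat\nu}$.

**Standard inequalities.** We use the following four facts.

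- **(T1)** Let $z_i\in\mathcal H$, let $\Sigma^2=\sum\|z_i\|^2$, and let $\epsilon_i$ be independent uniform signs. Then $\Pr(\|\sum\epsilon_iz_i\|>(1+t)\Sigma)\le e^{-t^2/2}$ for $t>0$. This follows from the bounded differences inequality, since the norm has mean at most $\Sigma$.
- **(T2)** Suppose the increments of a separable process $(Y_t)$ have sub-Gaussian norm at most $\operatorname{dist}(t,t')$. Then $\mathbb E\sup_t|Y_t-Y_{t_0}|\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ is the covering number of the index set [24, §8.1].
- **(T3)** For any probability measure $\nu$ and $0<\varepsilon<1$, the indicators of a class of sets of VC dimension $V$ have an $\varepsilon$-cover in $L^2(\nu)$ of size at most $(2/\varepsilon)^{CV}$ [24, Theorem 8.3.18].
- **(T4)** The standard Gaussian measure of a finite intersection of closed, origin-symmetric convex sets is at least the product of their measures [25].

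### A.2 Proof of Theorem 3

The implication $(\Leftarrow)$ is Theorem 1. Conversely, suppose $\mathcal L(P,P_n)\to0$. Band-limited functions approximate every $g\in C_c(\mathbb R)$ uniformly. So (2) gives $\int g(\chi(w\cdot x))\,d(P_n-P)\to0$ for all such $g$ and all unit vectors $w$.

Let $u\in C_c(\mathbb R)$. If $\chi$ is strictly increasing, then $u=g\circ\chi$ for some $g\in C_c(\mathbb R)$. In the flat case, choose $g_\pm\in C_c(\mathbb R)$ with $g_\pm(\chi(t))=u(\pm t)$ for $t\ge0$. Then
$$u(t)=g_+(\chi(t))+g_-(\chi(-t))-u(0)\qquad\text{for all }t.$$
In both cases $\int u(w\cdot x)\,d(P_n-P)\to0$. Each projection of $P_n$ thus converges vaguely to the corresponding projection of $P$. The limit is a probability measure, so the convergence is weak. The Cramér–Wold theorem gives $P_n\xrightarrow{D}P$. ∎

### A.3 Proof of Theorem 4

The upper bound holds because the functions $g\circ f_\phi$, $\|g\|_{\mathcal H}\le1$, are uniformly Lipschitz. For the lower bound put $\gamma=s+(d+1)/2$, and let $H^\gamma$ be the $L^2$ Sobolev space of that order. Multiplication by a fixed $C_c^\infty$ function is bounded on $H^\gamma$.

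Fix a smooth even function $\eta_0$, supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. For $l\ge1$ put $\eta_l(t)=\eta_0(2^{-l}t)-\eta_0(2^{1-l}t)$, which is supported in $\{2^{l-2}\le|t|\le2^l\}$. The functions $\eta_l$, $l\ge0$, are nonnegative and sum to $1$.

**Lemma 7.** *For every finite signed measure $\mu$, every $R\ge1$ and every smooth $u$ supported in the closed unit ball,*
$$\Big|\int u(x/R)\,d\mu(x)\Big|\le C\,D(\mu)\,\|u\|_{H^\gamma},$$
*with $C$ independent of $\mu$, $R$ and $u$.*

*Proof.* For a continuous function $v$ on $\mathbb R$ whose distributional derivative $v^{(s+1)}$ is a measure, put
$$N(v)=\sum_{j=0}^{s+1}\int(1+|t|)^{j-1}|v^{(j)}|,\qquad\Lambda(v)=\sup_{\|w\|\le1}\Big|\int v(w\cdot x)\,d\mu\Big|.$$
The last term of $N$ is an integral against the total variation measure. We have $\|v\|_\infty\le CN(v)$. For a measure $\nu$ on $[-1,1]$ we also have
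$$N(v*\nu)\le2^sN(v)\|\nu\|_{TV}.\tag{3}$$
Let $U$ be the supremum of $\Lambda(r)$ over all $r$ supported in $[-1,1]$ with $N(r)\le1$. It is finite.

*Step 1: $\Lambda(v)\le C_1UN(v)$.* The functions $r_l(t)=(\eta_lv)(2^lt)$ are supported in $[-1,1]$. The Leibniz rule and a change of variables give
$$N(r_l)\le C\sum_{j=0}^{s+1}2^{l(j-1)}\int_{\operatorname{supp}\eta_l}|v^{(j)}|.$$
Hence $\sum_lN(r_l)\le CN(v)$. Since $v(w\cdot x)=\sum_lr_l(2^{-l}w\cdot x)$, dominated convergence proves the claim.

*Step 2: $U\le CD(\mu)$.* We write $r$ as a mixture of the test functions in (2), plus an error that Step 1 lets us absorb.

Fix $g_0\in C_c^\infty(\mathbb R)$ with $g_0(y)=y$ near $0$, and with support so small that $g_0\circ\chi$ is supported in $(-1,1)$. Then
$$(g_0\circ\chi)^{(s+1)}=\Delta\,\delta_0+\zeta,$$
where $\zeta$ is a bounded function supported in $[-1,1]$, and in $[0,1]$ in the flat case.

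Let $\varepsilon>0$. Choose a smooth $\zeta_1$ with $\|\zeta-\zeta_1\|_1\le\varepsilon$, compactly supported in $(-1,1)\setminus\{0\}$, and in $(0,1)$ in the flat case. On that open set $\chi$ is a diffeomorphism onto its image. Hence $\zeta_1=g_1\circ\chi$ for some $g_1\in C_c^\infty(\mathbb R)$.

Let $Z$ be the set of finite limits of $\chi$ at $\pm\infty$. Let $\mathcal S_Z$ be the space of Schwartz functions vanishing on $Z$. It contains $g_0$ and $g_1$, since $g_i\circ\chi$ has compact support. The seminorm $g\mapsto N(g\circ\chi)$ is continuous on $\mathcal S_Z$, for the following reasons.

- On a half-line where $\chi$ has nonzero asymptotic slope, $|\chi|$ grows linearly and its derivatives are bounded. So $g\circ\chi$ and its derivatives inherit the decay of $g$ and its derivatives.
- On a half-line where $\chi\to z\in Z$, we have $|g\circ\chi|\le\|g'\|_\infty|\chi-z|$. Every term in a derivative of $g\circ\chi$ contains a derivative of $\chi$, which is rapidly decreasing.
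- At $0$, the function $g\circ\chi$ is $C^{s-1}$, and $(g\circ\chi)^{(s+1)}$ has an atom of size $g'(0)\Delta$.

The band-limited elements of $\mathcal S_Z$ are dense in $\mathcal S_Z$. Indeed, band-limited functions are dense in Schwartz space, and the values at the at most two points of $Z$ can be corrected using fixed band-limited functions. We may therefore choose band-limited $\tilde g_0,\tilde g_1$ such that $E_i=(g_i-\tilde g_i)\circ\chi$ satisfies $N(E_i)\le\varepsilon$.

Now let $r$ be supported in $[-1,1]$ with $N(r)\le1$. Then $\|r^{(s+1)}\|_{TV}\le1$ and $\|r\|_1\le2$. From $(g_0\circ\chi)*r^{(s+1)}=\Delta\cdot r+\zeta*r$ we obtain
$$\Delta\cdot r=(\tilde g_0\circ\chi)*r^{(s+1)}-(\tilde g_1\circ\chi)*r+E,$$
where
$$E=E_0*r^{(s+1)}-E_1*r-(\zeta-\zeta_1)*r.$$
By (2) and Fubini's theorem, $\Lambda$ of each of the first two terms is at most $C_\varepsilon D(\mu)$. By (3), $N(E)\le2^{s+2}\varepsilon$. Applying Step 1 to $E$ and taking the supremum over $r$ gives
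$$|\Delta|\,U\le2C_\varepsilon D(\mu)+2^{s+2}C_1\varepsilon\,U .$$
The choice $\varepsilon=|\Delta|/(2^{s+3}C_1)$ proves Step 2.

*Step 3: decomposition into ridge functions.* Fourier inversion in polar coordinates gives
$$u(x)=\int_{S^{d-1}}v_\theta(\theta\cdot x)\,d\theta,\qquad v_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\tau|^{d-1}\hat u(\tau\theta)e^{i\tau t}\,d\tau .$$
For $d=1$, $d\theta$ is counting measure. Since $(1+|t|)^{-1}\in L^2$, Cauchy–Schwarz gives
$$N(v_\theta)\le C\sum_{j=0}^{s+1}\big(\|v_\theta^{(j)}\|_2+\|t^jv_\theta^{(j)}\|_2\big).$$
For $j\le s+1$, the function $\tau^j|\tau|^{d-1}$ is $C^j$, and its derivatives up to order $j$ are $O((1+|\tau|)^{s+d})$. Plancherel's theorem therefore yields
$$N(v_\theta)^2\le C\sum_{|\alpha|\le s+1}\int_{\mathbb R}(1+|\tau|)^{2s+2d}\,|\widehat{x^\alpha u}(\tau\theta)|^2\,d\tau .$$
Integrate over $\theta$. The range $|\tau|\le1$ contributes at most $C\|u\|_1^2\le C\|u\|_2^2$. Since $2s+2d-(d-1)=2\gamma$, the range $|\tau|>1$ contributes at most $C\sum_\alpha\|x^\alpha u\|_{H^\gamma}^2\le C\|u\|_{H^\gamma}^2$. Thus $\int N(v_\theta)\,d\theta\le C\|u\|_{H^\gamma}$.

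Finally, $\|\theta/R\|\le1$, so $|\int u(x/R)\,d\mu|\le\int\Lambda(v_\theta)\,d\theta$. Steps 1 and 2 finish the proof. ∎

We return to the theorem. Write $D=D(P-Q)$. By Theorem 3 we may assume $D>0$. Put $\gamma_*=pq/(q-p)$, so that $\gamma_*>p$, and suppose first that $\gamma\ne\gamma_*$. Lemma 7 remains true when $\gamma$ is increased. If $\gamma\le p$, we replace it by a number in $(p,\gamma_*)$. We may thus assume $\gamma>p$, with $\kappa=2\max\{\gamma,\gamma_*\}$ unchanged.

*Splitting into annuli.* Let $P_l,Q_l$ be the images of $\eta_l(\|x\|)P$ and $\eta_l(\|x\|)Q$ under $x\mapsto2^{-l}x$. They are supported in the unit ball. By Markov's inequality, their masses are at most $m_l:=C2^{-lq}$. The rescaled cutoff is the same for all $l\ge1$. So Lemma 7 gives $|\int u\,d\mu_l|\le CD\|u\|_{H^\gamma}$ for $\mu_l=P_l-Q_l$ and all $u\in C_c^\infty(\mathbb R^d)$.

Let $\rho$ be a smooth symmetric probability density supported in the unit ball, and put $\rho_j=2^{jd}\rho(2^j\cdot)$ for $j\ge0$. We have $\|\rho_j*u\|_{H^\gamma}\le C2^{j\gamma}\|u\|_2$. Duality and bounded support then give
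$$\|\mu_l*\rho_j\|_1\le C\|\mu_l*\rho_j\|_2\le CD\,2^{j\gamma}.\tag{4}$$

*Matching within an annulus.* Fix an integer $J\ge0$. We build a partial coupling of $P_l$ and $Q_l$ in stages $j=J,J-1,\dots,0$. At stage $j$, displace every unmatched particle by an independent step with density $\rho_j$, remembering its starting point. Then match the common part, that is, the minimum, of the two densities of current positions.

Matching removes the same measure from both sides. So after stage $j$, the unmatched densities are the positive and negative parts of $\mu_l*\rho_J*\cdots*\rho_j$. By (4), their total mass is at most $CD2^{j\gamma}$. Two particles matched at stage $j$ have starting points at distance at most $2^{2-j}$. The partial coupling of starting points therefore has $p$-th power cost at most
$$C\Big(m_l2^{-Jp}+D\sum_{j<J}2^{j(\gamma-p)}\Big)\le C\big(m_l2^{-Jp}+D2^{J(\gamma-p)}\big),$$
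and it leaves mass at most $CD$ unmatched.

If $D\le m_l$, choose $J$ with $2^J\le(m_l/D)^{1/\gamma}<2^{J+1}$. If $D>m_l$, match nothing. In both cases the cost plus the unmatched mass is at most $C\min\{m_l,\ m_l^{1-p/\gamma}D^{p/\gamma}\}$.

*Summing over annuli.* Undo the rescalings. The unmatched parts of $P$ and $Q$ have equal total mass. Couple them arbitrarily and use $\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p)$. This gives
$$W_p(P,Q)^p\le C\sum_{l\ge0}\min\big\{2^{l(p-q)},\ 2^{l(p-q+pq/\gamma)}D^{p/\gamma}\big\}.$$
If $\gamma>\gamma_*$, the second entries sum to at most $CD^{p/\gamma}$. If $\gamma<\gamma_*$, they grow geometrically. We then use them for $2^l\le D^{-1/q}$ and use the first entries for the remaining $l$. Each part sums to at most $CD^{1-p/q}=CD^{p/\gamma_*}$. In both cases $W_p^\kappa\le CD^2$.

If $\gamma=\gamma_*$, apply this result with a moment order $q'\in(p,q)$. The resulting exponents $2pq'/(q'-p)$ cover $(\kappa,\infty)$. ∎

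### A.4 Proof of Theorem 5

Translating and rescaling the input changes Wasserstein distances by a constant factor. It also turns the encoders into encoders with a possibly larger clipping level. We may therefore assume $P\ge\lambda_0\,dx$ on $[0,1]^d$, with $\lambda_0>0$. If $\sigma$ has infinite order, $s$ now denotes the prescribed integer. Put $\gamma=s+(d+1)/2$.

Let $I=\{0,\dots,m-1\}^d$, and let $\Omega_i=(i+(0,1)^d)/m$, $i\in I$, be the grid cells. For $F\in C_c^\infty((0,1)^d)$ and $a\in\mathbb R^I$, write
$$F_a(x)=\sum_{i\in I}a_iF(mx-i).$$
Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$, scaled so that $\psi=\partial_1^{s+1}\beta$ satisfies $\|\psi\|_\infty\le\lambda_0$. For $a\in[-1,1]^I$ put
$$Q_m=P+\psi_a\,dx.$$
This is a distribution. It gives each cell the same mass as $P$ and equals $P$ off the cells, so $W_p(P,Q_m)\le\sqrt d/m$. The test function $m^{-1}\psi_{\operatorname{sign}a}$ has Lipschitz constant at most $\|\nabla\psi\|_\infty$. Therefore
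$$W_p(P,Q_m)\ge W_1(P,Q_m)\ge C^{-1}m^{-1-d}\|a\|_1.$$
It remains to choose $a$ with $\|a\|_1\ge m^d/C$ such that $D(\psi_a\,dx)$ is small.

**Part 1.** Let $\mathcal B_s$ be the space of $u\in C^{s-1}[0,1]$ such that $u^{(s-1)}$ is Lipschitz and $u^{(s)}$ has bounded variation. Give it the norm $\sum_{j\le s}\|u^{(j)}\|_\infty+\|u^{(s+1)}\|_{TV}$.

**Lemma 8.** *The functions $t\mapsto g(f_\phi(t,y))$ are bounded in $\mathcal B_s$, uniformly over $\phi$, $y\in[0,1]^{d-1}$ and $\|g\|_{\mathcal H}\le1$.*

*Proof.* Composition with a $C^s$ function of several variables whose $s$-th derivatives are locally Lipschitz preserves boundedness in $\mathcal B_s$. Indeed, the chain rule writes the $s$-th derivative as a finite sum of products of bounded functions of bounded variation. This handles the affine layers and $g$.

Write $\sigma(t)=[\sigma^{(s)}]\,t_+^s/s!+\tilde\sigma(t)$. The function $\tilde\sigma$ is of the kind just treated, so only the map $u\mapsto u_+^s$ remains. Almost everywhere, $(u_+^s)^{(s)}$ equals $s!\,(u_+)'(u')^{s-1}$ plus a polynomial in $u_+,u',\dots,u^{(s)}$. It thus suffices to bound the variation of $(u_+)'$.

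By the Jordan decomposition of $u'$, we can write $u=u_1-u_2$, where $u_1,u_2$ are convex with Lipschitz constants at most $C\|u\|_{\mathcal B_s}$. Then $u_+=\max(u_1,u_2)-u_2$ is a difference of the same kind. The derivative of a convex function has variation at most twice its Lipschitz constant. Induction over the layers finishes the proof. ∎

Write $i=(i_1,i')$ and take $a_i=\epsilon_{i'}$, with one independent uniform sign for each of the $m^{d-1}$ rows of cells parallel to $e_1$. Then $\|a\|_1=m^d$. Define
$$z_{i'}(\phi)=\sum_{i_1}\int k(f_\phi(x),\cdot)\,\psi(mx-i)\,dx\in\mathcal H.$$
Pair this vector with a unit vector $g\in\mathcal H$, and integrate by parts $s+1$ times in $x_1$. By Lemma 8, each line contributes at most $Cm^{-s-1}$. The row has cross-section $m^{-(d-1)}$, so $\|z_{i'}(\phi)\|\le Cm^{-s-d}$. Hence
$$\Big(\sum_{i'}\|z_{i'}(\phi)\|^2\Big)^{1/2}\le Cm^{(d-1)/2-s-d}=Cm^{-\gamma}.$$
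The parameter cube has an $m^{-\gamma}$-net of size at most $m^C$. By (T1) and a union bound, some choice of signs satisfies
$$\Big\|\sum_{i'}\epsilon_{i'}z_{i'}(\phi)\Big\|\le Cm^{-\gamma}\sqrt{\log m}$$
on the net. The sum equals $\int k(f_\phi(x),\cdot)\psi_a\,dx$, which is Lipschitz in $\phi$ uniformly in $m$. So the bound extends to all $\phi$. Squaring proves Part 1.

**Part 2.** Here $s=1$. We remove the logarithm by using the fact that the encoder is affine on polyhedra.

**Lemma 9.** *Let $\omega\in C_c^\infty((0,1)^d)$ have integral zero, and let $K\ge1$. For every $m$ there is $a\in[-1,1]^I$ with $\|a\|_1\ge m^d/C$ such that*
$$\Big|\int_R\omega_a\,dx\Big|\le Cm^{-(d+1)/2}$$
*for every intersection $R$ of at most $K$ half-spaces. Here $C$ depends only on $d$, $K$ and $\omega$.*

*Proof.* Assume $|\omega|\le1$ and put $n=m^d$. Define $v_R\in[-1,1]^I$ by $v_R(i)=n\int_R\omega(mx-i)\,dx$. Then $\int_R\omega_a=\langle a,v_R\rangle/n$. Moreover, $v_R(i)=0$ unless a bounding hyperplane of $R$ meets $\Omega_i$.

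Let $x_i$ be the center of $\Omega_i$. Let $\mathcal T$ be the family of nonempty discrete slabs
$$\{i\in I:\ |\theta\cdot x_i-b|\le3\sqrt d/m\},$$
where $\theta$ runs over a $1/m$-net of $S^{d-1}$ of size $O(m^{d-1})$, and $b\in m^{-1}\mathbb Z$ with $|b|\le\sqrt d+1$. Then $|\mathcal T|\le C_0n$. Comparing volumes shows that each $T\in\mathcal T$ has $|T|\le Cm^{d-1}$. The indices of the cells met by any one hyperplane lie in a single member of $\mathcal T$.

For $T\in\mathcal T$, let $V_T$ be the set of vectors $v_R\mathbf 1_{T\setminus S}$, where $R$ is as in the statement and $S$ is a union of at most $K$ members of $\mathcal T$. The support of $v_R$ is covered by at most $K$ slabs. Assigning each index to the first slab that contains it writes $v_R$ as a sum of at most $K$ vectors from $\bigcup_TV_T$.

Let $\nu_T$ be the uniform distribution on $\bigcup_{i\in T}\Omega_i$, and let $\pi_T$ be the uniform distribution on $T$. Then
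$$\|v_R\mathbf 1_{T\setminus S}-v_{R'}\mathbf 1_{T\setminus S'}\|_2\le\sqrt{|T|}\,\big(\nu_T(R\triangle R')^{1/2}+\pi_T(S\triangle S')^{1/2}\big).$$
The sets $R$ and $S$ are defined by Boolean combinations of boundedly many half-spaces, so both classes have VC dimension bounded in terms of $d$ and $K$. By (T3), $V_T$ has an $\varepsilon\sqrt{|T|}$-cover of size $(C/\varepsilon)^C$. It also contains $0$ and lies in the ball of radius $\sqrt{|T|}$. For a standard Gaussian vector $G$, (T2) now gives
$$\mathbb E\sup_{v\in V_T}|\langle G,v\rangle|\le C_1m^{(d-1)/2}.$$
By Markov's inequality, the closed symmetric convex set
$$\mathcal K_T=\Big\{a:\ \sup_{v\in V_T}|\langle a,v\rangle|\le2C_1m^{(d-1)/2}\Big\}$$
has Gaussian measure at least $1/2$. The cube $[-1,1]^I$ has Gaussian measure at least $2^{-n}$. By (T4), $[-1,1]^I\cap\bigcap_T\mathcal K_T$ has Gaussian measure at least $2^{-(C_0+1)n}$.

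On the other hand, the Gaussian measure of $\{\|a\|_1\le\varepsilon n\}$ is at most its volume, which is $(2\varepsilon n)^n/n!\le(2e\varepsilon)^n$. For $\varepsilon=2^{-C_0-4}$, the intersection therefore contains a vector $a$ with $\|a\|_1>\varepsilon n$. This vector satisfies $|\langle a,v_R\rangle|\le2KC_1m^{(d-1)/2}$ for every $R$. Dividing by $n$ proves the lemma. ∎

Let $N_0$ be the number of hidden neurons. Apply Lemma 9 with $\omega=\partial_1\beta$ and $K=N_0+d$. For each $\phi$, the activation patterns partition $\mathbb R^d$ into at most $2^{N_0}$ sets $R$. Each is an intersection of at most $N_0$ open or closed half-spaces. On $R$, the encoder equals an affine map $A_R$ whose linear part is bounded by $C$.

Let $\|g\|_{\mathcal H}\le1$ and put $G_R=\partial_1(g\circ A_R)$. Since $g\circ f_\phi$ is Lipschitz and $\psi_a=m^{-1}\partial_1(\omega_a)$,
$$\int(g\circ f_\phi)\,\psi_a\,dx=-\frac1m\sum_R\int_RG_R\,\omega_a\,dx.\tag{5}$$
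The derivatives of $G_R$ up to order $d$ are uniformly bounded on $\mathbb R^d$. For $x\in[0,1]^d$, the fundamental theorem of calculus in each coordinate gives
$$G_R(x)=\sum_{E\subseteq\{1,\dots,d\}}\int_{[0,1]^E}\partial_EG_R(t_E,0)\prod_{j\in E}\mathbf 1\{x_j\ge t_j\}\,dt_E .$$
Here $\partial_E=\prod_{j\in E}\partial_j$, and the coordinates outside $E$ are set to zero. Each set $R\cap\{x:x_j\ge t_j\text{ for }j\in E\}$ is an intersection of at most $K$ half-spaces. Lemma 9 therefore bounds each integral on the right of (5) by $Cm^{-(d+1)/2}$. Hence $D(\psi_a\,dx)\le Cm^{-(d+3)/2}$, which proves Part 2.

**Optimality of the exponents.** Take $P$ uniform on a cube so close to the origin that every distribution on it lies in $\mathcal P_q(B)$. Part 1 rules out every exponent below $d+2s+1$ in (1). For an activation of infinite order, it rules out every finite exponent.

Next take $P=\delta_0$ and $Q=(1-t)\delta_0+t\delta_{Re_1}$, with $t=BR^{-q}$ and $R\to\infty$. Then $\mathcal L\le2B^2R^{-2q}$ and $W_p=B^{1/p}R^{1-q/p}$. This rules out every exponent below $2pq/(q-p)$.

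Finally, take $R=1$ and let $t\to0$. Then $W_1=t$ and $\mathcal L=t^2\mathcal L(\delta_0,\delta_{e_1})$, with $\mathcal L(\delta_0,\delta_{e_1})>0$. So the exponent $2$ is optimal. ∎

### A.5 Proof of Theorem 6

We first show that, for $P$ on the unit ball and any Borel set $E$,
$$\mathbb E\,D\big(\mathbf 1_E(\hat P_n-P)\big)\le C\sqrt{P(E)/n}.\tag{6}$$
By symmetrization, the left side is at most $\frac2n\mathbb E\sup_\phi\|Y_\phi\|$, where
$$Y_\phi=\sum_{i=1}^n\epsilon_i\mathbf 1_E(x_i)\,k(f_\phi(x_i),\cdot).$$
Condition on the sample, and let $n_E$ be the number of its points in $E$. Then $\mathbb E\|Y_{\phi_0}\|\le\sqrt{n_E}$ for any fixed $\phi_0$. By (T1), the increments of $\phi\mapsto\|Y_\phi\|$ have sub-Gaussian norm at most $C\sqrt{n_E}\,\|\phi-\phi'\|$. Applying (T2) on the parameter cube gives $\mathbb E\sup_\phi\|Y_\phi\|\le C\sqrt{n_E}$. Averaging over the sample proves (6).

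**Upper bound.** For every $Q\in\mathcal G$, minimality of $\hat Q$ gives
$$D(P-\hat Q)\le2D(\hat P_n-P)+D(P-Q).$$
Theorem 4 with $p=1$ and $q=3$ gives $W_1(P,\hat Q)\le CD(P-\hat Q)^{2/(d+3)}$. Now use (6) with $E=\mathbb R^d$ and Jensen's inequality.

**Lower bound.** Let $P_0$ be uniform on a cube $E$ inside the open unit ball. Put $\nu=\delta_{e_1}-\delta_{-e_1}$ and $\tau=D(\nu)$, which is positive by Theorem 3. Apply Part 2 of Theorem 5 to $P_0$, with $m=\lceil C'n^{1/(d+3)}\rceil$ and $C'$ large. This gives a distribution $Q_0$ on $E$ with
$$D(Q_0-P_0)\le\frac{\tau}{4\sqrt n},\qquad W_1(P_0,Q_0)\ge C^{-1}n^{-1/(d+3)}.$$
For a constant $\lambda\in(0,\frac12]$ chosen below and $n\ge16$, define the distributions
$$P=\tfrac{1-\lambda}2(\delta_{e_1}+\delta_{-e_1})+\lambda P_0,\qquad Q=P+n^{-1/2}\nu+\lambda(Q_0-P_0).$$
Write $\hat P_n-P=T_n\nu+\xi_n$, where $T_n=\frac12(\hat P_n\{e_1\}-\hat P_n\{-e_1\})$ and
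$$\xi_n=\mathbf 1_E(\hat P_n-P)-\tfrac12(\hat P_n-P)(E)\,(\delta_{e_1}+\delta_{-e_1}).$$
By (6) and the binomial variance formula, $\mathbb E D(\xi_n)\le C\sqrt{\lambda/n}$.

By the central limit theorem, $\sqrt n\,T_n$ converges to a centered normal variable of variance $(1-\lambda)/4\ge1/8$. Hence $\liminf_n\Pr(T_n\ge n^{-1/2})\ge p_0$ for an absolute constant $p_0>0$. By Markov's inequality, we can fix $\lambda$ so small that $\Pr(D(\xi_n)>\tau/(4\sqrt n))\le p_0/2$ for all $n$.

For large $n$, with probability at least $p_0/4$, we then have both $T_n\ge n^{-1/2}$ and $D(\xi_n)\le\tau/(4\sqrt n)$. On this event,
$$D(\hat P_n-Q)\le\tau\big(T_n-n^{-1/2}\big)+\frac{\tau}{2\sqrt n}<\tau T_n-\frac{\tau}{4\sqrt n}\le D(\hat P_n-P),$$
so $\hat Q=Q$. Kantorovich–Rubinstein duality gives
$$W_1(P,Q)\ge\lambda W_1(P_0,Q_0)-2n^{-1/2}\ge C^{-1}n^{-1/(d+3)}$$
for large $n$. Therefore $\mathbb E\,W_1(P,\hat Q)\ge\frac{p_0}{4}W_1(P,Q)\ge C^{-1}n^{-1/(d+3)}$. ∎
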